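# Batched Multiplayer Learning: How Many Rounds Break the Curse of Multiagents?

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with $n$ players and $A$ actions per player has $A^n$ joint actions. No-regret learning finds an $\varepsilon$-coarse correlated equilibrium from a number of samples nearly linear in $A$, but it takes many rounds of interaction. The known methods with very few rounds sample the whole payoff table. We determine the trade-off between these extremes in general-sum games. For fixed $n$, any non-integer $\beta\in(1,n)$, and $A\ge\mathrm{poly}(1/\varepsilon)$, the optimal number of rounds with $A^\beta$ samples is
$$\Theta\big(\varepsilon^{-1/\lceil\beta\rceil}\big),$$
with no logarithmic factors. Our algorithm, THAW, lets groups of $k$ players explore locally while the others stay frozen at a broadcast profile. It tolerates noisy payoffs, and a variant has polynomial dependence on $n$ for each fixed $k$. The matching lower bound holds for all randomized algorithms, even with exact payoffs.

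## 1 Introduction

The *curse of multiagents* is the growth of sample complexity with the product of the players' action counts. No-regret methods avoid it when learning coarse correlated equilibria, in both normal-form and Markov games [3–6]. They do so by updating strategies very often, which is costly when each update requires a synchronization or a deployment.

Qiao and Wang [2] began the study of multi-agent learning with few batches. They observed that the algorithms known to avoid the curse are fully adaptive. Their own algorithm, for two-player zero-sum games, pays for the product of the action counts, and they asked whether optimal adaptivity and optimal statistical guarantees are compatible. We study the many-player, general-sum form of this question:

> *How many rounds are needed to bring the sample complexity down from $A^n$ to $A^\beta$?*

Our algorithm resembles the PEARL-SGD method of Yoon, Choudhury and Loizou [1] for continuous games. There, each player works locally against frozen opponents, and the whole round acts as one long step of the joint dynamics, up to a drift error. We work with finite games and release $k$ players at a time. The error then has order $k+1$ in a suitable measure of drift. This permits much longer steps, and the resulting round complexity is optimal.

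### 1.1 Main contributions

- **An algorithm for every level of exploration.** For each $1\le k<n$, THAW uses $\tilde O(n^3\varepsilon^{-1/(k+1)})$ rounds and $(nA)^k\,\mathrm{poly}(n,1/\varepsilon,\log A)$ samples. For fixed $n$, the best previous bound we know for general-sum games, short of sampling the whole table, is $\tilde O(1/\varepsilon)$ rounds.
- **Removal of logarithms.** For fixed $n$, an extra factor $A^\gamma$ in the sample budget, for any fixed $\gamma>0$, reduces the number of rounds to $O(\varepsilon^{-1/(k+1)})$.
- **A matching lower bound.** For every $2\le d\le n$, an algorithm with $R\ll\varepsilon^{-1/d}$ rounds needs $\Omega(A^d/(dR))$ samples.

**Table 1.** Summary of results for fixed $n$ and large $A$. The *Samples* column omits factors polynomial in $1/\varepsilon$ and $\log A$.

| Result | Samples | Rounds |
|---|---|---|
| Sampling the whole table | $A^n$ | $1$ |
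| Fast no-regret dynamics [7, 8] with minibatches | $A$ | $\tilde O(\varepsilon^{-1})$ |
| Theorem 3.2(a) | $A^k$ | $\tilde O(\varepsilon^{-1/(k+1)})$ |
| Corollary 4.2, non-integer $\beta\in(1,n)$ | $A^\beta$ | $\Theta(\varepsilon^{-1/\lceil\beta\rceil})$ |

## 2 Batched Multiplayer Learning: Definition and Related Work

### 2.1 Definition of the problem

**Equilibrium.** There are $n\ge2$ players, each with action set $[A]$, where $A\ge2$. A profile is $s=(s^i;s^{-i})\in[A]^n$, and player $i$ has an unknown utility $u_i:[A]^n\to[0,1]$. For a distribution $\mu$ on profiles, let
$$\mathrm{Reg}_i(\mu)=\max_{a\in[A]}\ \mathbb E_{s\sim\mu}\big[u_i(a;s^{-i})-u_i(s)\big].$$
We call $\mu$ an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $\mathrm{Reg}_i(\mu)\le\varepsilon$ for all $i$. Throughout, $\varepsilon,\delta\in(0,1)$.

**Assumption 2.1 (Bounded feedback).** A query of a profile $s$ returns a fresh independent sample in $[0,1]^n$ with mean $(u_1(s),\dots,u_n(s))$.

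**Rounds.** In each round, a server submits a batch of queries and then receives all the answers. Let $R^\star(n,A,\varepsilon,N)$ be the least $R\ge1$ for which some algorithm, always using at most $R$ rounds and $N$ queries, outputs an $\varepsilon$-CCE with probability at least $2/3$ on every instance.

### 2.2 Comparison with closely related work

**No-regret learning.** Multiplicative weights with sampled payoffs takes $\tilde O(\varepsilon^{-2})$ rounds [6]. Optimistic and clairvoyant variants need $\tilde O(1/\varepsilon)$ evaluations of expected payoff vectors for fixed $n$ [7, 8]. Each evaluation can be approximated in one round.

**Two-player zero-sum games.** Karmarkar, O'Carroll and Sidford [9] solve these games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching the deterministic lower bound of Kornowski and Shamir [10]. That lower bound does not apply here, because one batch can approximate many products.

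**Multiplayer federated learning.** PEARL-SGD [1] matches the rate of $T$ fully synchronized stochastic gradient steps using about $\sqrt T$ communications. It assumes quasi-strong monotonicity and star-cocoercivity. We make no structural assumption on the game.

Appendix A lists the techniques we borrow.

## 3 THAW: Algorithm and Convergence Guarantees

### 3.1 Algorithm

THAW controls a weighted sum of the players' regrets. Fix weights
$$p\in P:=\{p\in\mathbb R^n_{\ge0}:\textstyle\sum_ip_i\le1\},$$
and set $r_{i,a}(s)=p_i\big(u_i(a;s^{-i})-u_i(s)\big)$. For a nonnegative measure $\nu$ on profiles, write $|\nu|$ for its mass, $r_{i,a}(\nu)=\sum_s\nu(s)r_{i,a}(s)$, and $r_i(\nu)=(r_{i,a}(\nu))_{a\in[A]}$.

The algorithm takes an order $k\in\{1,\dots,n-1\}$ and a density cap $b>1$. With $C_0$ a large absolute constant, its parameters are
$$T=(8/\varepsilon)^{1/(k+1)},\qquad \tau=T^k,\qquad \xi=\frac1{32nT},\qquad \lambda=\frac{\ln b}3,$$
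$$I=\Big\lfloor\frac{12nT\ln A}{\ln b}\Big\rfloor+1,\qquad K=\Big\lceil \frac{C_0\,b^{2n}n^2}{\varepsilon^2}\ln\frac{8nA^nI}{\delta}\Big\rceil .$$

**Algorithm 1 (THAW).** Start with scores $G_{i,a}=0$ and the measure $X=0$. Repeat the following steps $I$ times.

1. **Broadcast.** Let $z^i$ be the distribution with $z^i_a\propto e^{\lambda G_{i,a}}$. Draw independent *anchors* $s_1,\dots,s_K$ from $z^1\otimes\dots\otimes z^n$. Let $\mathcal N_j$ be the set of profiles that differ from some anchor in at most $j$ coordinates, and let $\partial=\mathcal N_k\setminus\mathcal N_{k-1}$.

2. **Local exploration (one round).** For all $s\in\mathcal N_k$, $i\in[n]$ and $l\in[K]$, query the profiles $s$ and $(s_l^i;s^{-i})$, each $K$ times. Define $\hat r_{i,a}(s)$ by replacing utilities with empirical means. It is available for all $a$ when $s\in\mathcal N_{k-1}$, and for $a\in\{s_1^i,\dots,s_K^i\}$ when $s\in\mathcal N_k$.

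3. **Server step.** Put $\hat h_i(g,t)=t+\frac bK\sum_{l=1}^K(g_{s_l^i}-t)_+$. Over measures $\nu\ge0$ on $\mathcal N_k$ with $|\nu|\le\tau$, and thresholds $t\in[-1,1]^n$, solve
$$\begin{aligned}\text{minimize}\quad&\sum_i\hat h_i(\hat r_i(\nu),t_i)-\frac\varepsilon4|\nu|\\ \text{subject to}\quad&\hat r_{i,a}(\nu|_{\mathcal N_{k-1}})+\nu(\partial)\le t_i+2\quad\text{for all }i,a.\end{aligned}\tag{1}$$

4. **Synchronization (one round).** Draw $K$ profiles from $\nu/|\nu|$, and query each of them and all its unilateral deviations. Let $\tilde r_{i,a}$ be the resulting empirical estimate of $r_{i,a}(\nu)$, with $\tilde r=0$ if $\nu=0$. Set $G_{i,a}\leftarrow G_{i,a}+\tilde r_{i,a}+\xi$ and $X\leftarrow X+\nu$.

**Output:** $\mu=X/|X|$, or an arbitrary distribution if $X=0$.

Problem (1) is feasible at $(\nu,t)=(0,0)$. It can be written as a linear program of size polynomial in the number of queries.

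### 3.2 Convergence of THAW: Weighted regret

**Theorem 3.1.** *THAW uses $2I$ rounds and at most $3nIK^3(nA)^k$ queries. With probability at least $1-\delta$, its output satisfies $\sum_ip_i\mathrm{Reg}_i(\mu)\le\varepsilon/4$.*

**Drift and step length.** The exponent arises as follows. Measure the drift $F$ of a product strategy $w$ by the total mass that the $w^i$ place above the caps $bz^i$. The mass below the caps can be represented by reweighting anchors. Local exploration therefore misses only the event that more than $k$ players drift at once, which has probability at most $F^{k+1}$.

We construct a step in which drift $F$ lowers a potential by $F$. This gain pays for the missed event at step lengths up to about $F^{-k}$. Each iteration thus either gains about $1/T$ in potential or takes a step of length about $T^k$. The two outcomes balance when $T^{k+1}\approx1/\varepsilon$.

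### 3.3 Convergence of THAW: Equilibrium

Regrets can be negative, so a small weighted sum does not give a CCE. We obtain one by mixing the outputs for several weight vectors.

**Theorem 3.2.** *Let $1\le k<n$. An $\varepsilon$-CCE can be found with probability at least $1-\delta$ in either of the following ways.*

*(a) With $O\big(n^3\varepsilon^{-1/(k+1)}\ln A\,\ln(2/\varepsilon)\big)$ rounds and*
$$(nA)^k\,\mathrm{poly}\big(n,1/\varepsilon,\ln A,\ln(1/\delta)\big)\ \text{ queries.}$$

*(b) For any $\gamma\in(0,1]$, with $O\big(n^2\gamma^{-1}\varepsilon^{-1/(k+1)}\big)$ rounds and*
$$A^{k+\gamma/2}(n/\varepsilon)^{O(n)}\,\mathrm{poly}\big(1/\gamma,\ln A,\ln(1/\delta)\big)\ \text{ queries.}$$

*All implied constants and polynomial degrees are absolute.*

The result extends to Markov games with $S$ states, horizon $H$ and rewards in $[0,1]$. There, a query to a generative model names a step, a state and a profile, and returns the rewards and a next state. A correlated Markov policy is an $\varepsilon$-CCE if, from every initial state, no player gains more than $\varepsilon$ by ignoring it and following a policy of their own.

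**Corollary 3.3.** *With probability at least $1-\delta$, such a policy can be found with $\tilde O\big(n^3H(H^2/\varepsilon)^{1/(k+1)}\big)$ rounds and $S(nA)^k\,\mathrm{poly}(n,H,1/\varepsilon,\ln(SA/\delta))$ queries.*

## 4 Lower Bound and Optimal Round Complexity

**Theorem 4.1.** *Let $2\le d\le n$, $R\ge1$ and $L=R+2$. Suppose that $\varepsilon\le1/(6dL^d)$ and $A\ge4dL$. For every algorithm with at most $R$ rounds and $A^d/(6dL)$ queries, there is a game with noiseless feedback on which it outputs an $\varepsilon$-CCE with probability less than $1/3$.*

**Remark.** Take $d=n$ fixed, $\varepsilon$ small and $A$ large. An algorithm with $\mathrm{polylog}(1/\varepsilon)$ rounds then needs $A^n/\mathrm{polylog}(1/\varepsilon)$ queries, so it suffers the full curse of multiagents.

Combining the two bounds gives our main result.

**Corollary 4.2.** *Let $\beta\in(1,n)$ be a non-integer. There is a constant $C(n,\beta)$ such that, whenever $A\ge(2/\varepsilon)^{C(n,\beta)}$,*
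$$\frac1{12}\,\varepsilon^{-1/\lceil\beta\rceil}\ \le\ R^\star(n,A,\varepsilon,A^\beta)\ \le\ O\Big(\frac{n^2}{\beta-\lfloor\beta\rfloor}\Big)\,\varepsilon^{-1/\lceil\beta\rceil}.$$

**Shape of the trade-off.** The exponent is a step function of $\beta$. With three or more players, increasing the budget from $A^{1.01}$ to $A^{1.99}$ saves at most a constant factor in rounds. Increasing it to $A^{2.01}$ lowers the rounds from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$.

## 5 Conclusion

For a fixed number of players and large action sets, we determined up to constants the number of rounds needed to learn a CCE from $A^\beta$ samples, for every non-integer $\beta\in(1,n)$. Local exploration against frozen opponents attains the optimum, provided that as many players are released together as the budget allows.

We have not optimized the polynomial factor in $1/\varepsilon$ in the sample count, which is larger than the $\varepsilon^{-2}$ of fully adaptive methods. Accordingly, the transitions at integer $\beta$ are located only up to factors polynomial in $1/\varepsilon$ and $\log A$. We also make no claim that the dependence on $n$ or $H$ is optimal.

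# Supplementary Material

Appendix A credits the techniques we build on. Appendix B proves the upper bounds, and Appendix C proves the results of Section 4.

## A Additional related work

**Long implicit steps.** Our ideal step is a fixed point, as in clairvoyant multiplicative weights [8]. Tying the step length to the distance moved follows [9, 11]. Paying for errors with the players' own movement when bounding a sum of regrets follows [12].

**Sampling and reweighting.** Sampling constraints from multiplicative weights is Clarkson's idea [13]. Polynomially large reweighting factors were used to save rounds in [14]. The hinge functional in (1) is the Rockafellar–Uryasev formula [15], and our cutting-plane search over weights is in the spirit of [16].

**Hidden paths.** Hart and Nisan [17] used hidden paths to prove query lower bounds for correlated equilibria with many players. Our certificate (6) is an instance of the duality argument of Hart and Schmeidler [18].

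## B Omitted proofs for THAW

### B.1 Key ideas and proof outline

Fix an iteration and condition on the past, so that $z$ is fixed. Define
$$\Psi_i(G)=\frac1\lambda\ln\sum_ae^{\lambda G_{i,a}},\qquad h_i(g,t)=t+b\sum_az^i_a(g_a-t)_+ .$$
Directly from the definition, for any scalar $e$,
$$g_a\le g'_a+e\ \text{ for all }a\quad\Longrightarrow\quad h_i(g,t+e)\le h_i(g',t)+e.\tag{2}$$

The proof has three components. **(i)** The functional $h_i$ bounds the change in the potential $\Psi_i$. **(ii)** There is an ideal step, independent of the current samples, that makes progress. **(iii)** Local exploration contains an accurate copy of that step, so the solution of (1) makes nearly as much progress. The algorithm never computes the ideal step.

**Lemma B.1.** *If $g_a\le t+3$ for all $a$, then adding $g$ to player $i$'s scores increases $\Psi_i$ by at most $h_i(g,t)$.*

For a product distribution $w=w^1\otimes\dots\otimes w^n$, define the drifts and the step length by
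$$\varphi_i=\sum_a(w^i_a-bz^i_a)_+,\qquad F=\sum_i\varphi_i,\qquad \eta=\frac1{4\max\{F,1/T\}^k}.\tag{3}$$
Note that $\eta F^k\le1/4$ and $\eta\le\tau/4$.

**Lemma B.2.** *There are a product distribution $w$ and thresholds $t^\circ\in[-1,0]^n$ such that, for all $i$ and $a$,*
$$\eta\,r_{i,a}(w)\le t_i^\circ+1,\qquad h_i\big(\eta\,r_i(w),t_i^\circ\big)=-\varphi_i .$$

**Lemma B.3.** *On the events (E1)–(E3) of Appendix B.3, the optimal value of (1) is at most $-\frac1{2T}+4n\xi$.*

### B.2 Proofs of Lemmas B.1 and B.2

*Proof of Lemma B.1.* Since $e^{3\lambda}=b$, we have $e^{\lambda x}\le1+\lambda b\,x_+$ for all $x\le3$. The increase in $\Psi_i$ is therefore
$$t+\frac1\lambda\ln\sum_az^i_ae^{\lambda(g_a-t)}\le t+\frac1\lambda\ln\Big(1+\lambda b\sum_az^i_a(g_a-t)_+\Big)\le h_i(g,t).\qquad\square$$

*Proof of Lemma B.2.* Given $w$, let player $i$ maximize
$$v\mapsto\eta(w)\,\langle v,r_i(w)\rangle-\sum_a(v_a-bz^i_a)_+$$
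over distributions $v$ on $[A]$. This objective is concave in $v$ and jointly continuous in $(v,w)$. By Kakutani's theorem, there is a $w$ for which every $w^i$ is a maximizer.

Fix $i$ and write $g=\eta\,r_i(w)$. The optimality conditions give a multiplier $t$ and numbers $\theta_a\in[0,1]$ with these properties:

- $\theta_a=0$ if $w^i_a<bz^i_a$, and $\theta_a=1$ if $w^i_a>bz^i_a$;
- $g_a\le t+\theta_a$, with equality if $w^i_a>0$.

In particular, $g_a\le t+1$. If $w^i_a=0$, then $\theta_a=0$, because $z^i_a>0$. Hence $(g_a-t)_+=\theta_a$ for every $a$. Also, $\theta_a(w^i_a-bz^i_a)=(w^i_a-bz^i_a)_+$.

Since $w$ is a product distribution, $\langle w^i,g\rangle=0$. Thus
$$0=t+\sum_aw^i_a\theta_a=t+b\sum_az^i_a\theta_a+\varphi_i=h_i(g,t)+\varphi_i .$$
The first equality also shows that $t\in[-1,0]$. Set $t_i^\circ=t$. $\square$

### B.3 Representing the ideal step with frozen players

Fix $w$ from Lemma B.2. Split $w^j=c^j+f^j$, where $c^j=\min\{w^j,bz^j\}$ coordinatewise, so that $|f^j|=\varphi_j$. Expanding the product gives
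$$w=\sum_{J\subseteq[n]}w_J,\qquad w_J=\bigotimes_{j\in J}f^j\otimes\bigotimes_{j\notin J}c^j .$$
Consider independent events with probabilities $\varphi_1,\dots,\varphi_n$. The mass $|w_J|$ is the probability that exactly the events indexed by $J$ occur. A union bound gives
$$\sum_{|J|\ge l}|w_J|\le\sum_{|J|=l}\prod_{j\in J}\varphi_j\le\frac{F^l}{l!}.\tag{4}$$
Let $w_{\le k}=\sum_{|J|\le k}w_J$, and let $m=1-|w_{\le k}|$ be the omitted mass. By (4), both $m\le F^k$ and $m\le F^{k+1}$. Together with (3), this yields
$$\eta m\le\tfrac14\min\{1,F\}.\tag{5}$$

For an anchor $s$, define
$$\nu_s=\eta\sum_{|J|\le k}\Big(\prod_{j\notin J}\frac{c^j_{s^j}}{z^j_{s^j}}\Big)\bigotimes_{j\in J}f^j\otimes\bigotimes_{j\notin J}\mathbf 1_{s^j},\qquad \nu^\circ=\frac1K\sum_{l=1}^K\nu_{s_l},$$
where $\mathbf 1_{s^j}$ is the point mass at $s^j$. In the term indexed by $J$, every player outside $J$ is frozen at the anchor. Hence $\nu^\circ$ is supported on $\mathcal N_k$.

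Let $\sigma$ be the total mass of the terms of $\nu^\circ$ with $|J|=k$. Only these terms can put mass on $\partial$, so $\nu^\circ(\partial)\le\sigma$. The coordinates of an anchor are independent, so the term of $\nu_s$ indexed by $J$ has mean $\eta w_J$. Therefore
$$\mathbb E\,\nu^\circ=\eta\,w_{\le k},\qquad \mathbb E\,\sigma\le\eta F^k\le\tfrac14 .$$
Finally, $c^j\le bz^j$ and $\max\{1,F\}\le T\max\{F,1/T\}$ give
$$|\nu_s|\le\eta\,b^n\sum_{l\le k}\frac{F^l}{l!}\le e\,\eta\,b^n\max\{1,F\}^k\le b^n\tau .$$

**Concentration.** We use four events.

- **(E1)** Every empirical mean in step 2 is within $\xi/(2b\tau)$ of the true utility. Consequently, $|\hat r_{i,a}(\nu)-r_{i,a}(\nu)|\le\xi/b$ whenever $|\nu|\le\tau$ and the estimate is available.
- **(E2)** $|\hat h_i(r_i(\nu),t)-h_i(r_i(\nu),t)|\le\xi$ for all $i$, all $t\in[-1,1]$, and all $\nu\ge0$ on $[A]^n$ with $|\nu|\le\tau$.
- **(E3)** Each of $r_{i,a}(\nu^\circ)$, $|\nu^\circ|$ and $\sigma$ is within $\xi$ of its mean.
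- **(E4)** $|\tilde r_{i,a}-r_{i,a}(\nu)|\le\xi$ for all $i,a$, where $\nu$ is the solution of (1).

Each event fails with probability at most $\delta/(4I)$. To see this, note that $\tau/\xi=256n/\varepsilon$. So $K$ is at least a large constant times $(b^n\tau/\xi)^2\ln(8nA^nI/\delta)$.

Events (E1), (E3) and (E4) each concern at most $nA^n$ averages of $K$ independent variables, bounded in absolute value by $1$, $b^n\tau$ and $\tau$, respectively. Hoeffding's inequality and a union bound apply. For (E1) and (E4), we condition on everything preceding the relevant step.

For (E2), we use the following standard consequence of symmetrization, contraction and Massart's finite-class bound [19, Section 3]. Let $\mathcal F$ consist of $M$ functions bounded in absolute value by $1$, and draw $K$ i.i.d. points. With probability at least $1-\delta'$, the empirical and true means of $f_+$ differ by $O\big(B\sqrt{\ln(2M/\delta')/K}\big)$, simultaneously for all $f\in B\cdot\mathrm{conv}(\mathcal F\cup-\mathcal F)$.

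For each $i$, apply this to the points $s^i_1,\dots,s^i_K$, with $B=2\tau$ and $\delta'=\delta/(4nI)$. Take $\mathcal F$ to be the constant $1$ together with the $A^n$ functions $a\mapsto r_{i,a}(s)$. Multiplying the resulting bound by $b$ gives (E2).

### B.4 Proof of Lemma B.3

Put $e_i=p_i\eta m+\xi$ and $t_i=t_i^\circ+e_i$. We show that $(\nu^\circ,t)$ is feasible for (1) and bound its objective value.

*Feasibility.* By (5), $t_i\in[-1,1]$. By (E3), $|\nu^\circ|\le\tau/4+\xi\le\tau$ and $\nu^\circ(\partial)\le1/4+\xi$. Since $|r_{i,a}(s)|\le p_i$, (E3) and Lemma B.2 give
$$r_{i,a}(\nu^\circ)\le\eta\,r_{i,a}(w_{\le k})+\xi\le\eta\,r_{i,a}(w)+e_i\le t_i+1 .$$
Using (E1), we conclude that
$$\hat r_{i,a}(\nu^\circ|_{\mathcal N_{k-1}})+\nu^\circ(\partial)\le r_{i,a}(\nu^\circ)+2\nu^\circ(\partial)+\xi\le t_i+\tfrac32+3\xi\le t_i+2 .$$

*Objective.* By (E1) and (E2), and then by (2) and Lemma B.2,
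$$\hat h_i(\hat r_i(\nu^\circ),t_i)\le h_i(r_i(\nu^\circ),t_i)+2\xi\le-\varphi_i+p_i\eta m+3\xi .$$
By (E3), $|\nu^\circ|\ge\eta-\eta m-\xi$. Using $\sum_ip_i\le1$ and (5), the objective value is at most
$$-F+2\eta m-\frac{\varepsilon\eta}4+4n\xi\ \le\ -\frac F2-\frac{\varepsilon\eta}4+4n\xi .$$
If $F\ge1/T$, then $F/2\ge1/(2T)$. Otherwise $\eta=T^k/4$, and $\varepsilon\eta/4=1/(2T)$ by the choice of $T$. The claim follows in both cases. $\square$

### B.5 Remaining details in the proof of Theorem 3.1

With probability at least $1-\delta$, events (E1)–(E4) hold in every iteration. Assume that they do.

Let $(\nu,t)$ solve (1), and let $g_{i,a}=\tilde r_{i,a}+\xi$ be the score increment. By (E4), (E1) and the constraint in (1),
$$r_{i,a}(\nu)\le g_{i,a}\le r_{i,a}(\nu)+2\xi,\qquad r_{i,a}(\nu)\le t_i+2+\xi .$$
Lemma B.1 therefore applies with threshold $t_i+2\xi$. By (2), (E2) and (E1), the increase in $\Psi_i$ is at most
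$$h_i(g_i,t_i+2\xi)\le h_i(r_i(\nu),t_i)+2\xi\le\hat h_i(\hat r_i(\nu),t_i)+4\xi .$$

Let $\Phi=\sum_i\Psi_i(G)-\frac\varepsilon4|X|$. Summing over $i$ and applying Lemma B.3, each iteration changes $\Phi$ by at most
$$-\frac1{2T}+8n\xi=-\frac1{4T}.$$
Initially $\Phi=3n\ln A/\ln b$, so $\Phi<0$ after $I$ iterations. Since $G_{i,a}\ge r_{i,a}(X)$ throughout, we then have
$$\sum_i\max_ar_{i,a}(X)\le\sum_i\Psi_i(G)<\frac\varepsilon4|X| .$$
The strict inequality rules out $X=0$, and dividing by $|X|$ proves the regret bound.

Finally, $|\mathcal N_k|\le K\binom nkA^k\le K(nA)^k$. One iteration thus makes at most
$$K(1+nK)|\mathcal N_k|+K(1+nA)\le3nK^3(nA)^k$$
queries. $\square$

### B.6 Proof of Theorem 3.2

A *call* at $p\in P$ runs THAW to obtain $\mu$. It then spends one more round estimating every $\mathrm{Reg}_i(\mu)$ within $\varepsilon/8$, by sampling from $\mu$ as in step 4. Adding $\varepsilon/8$ to the estimates gives a known vector $v\in[-2,2]^n$ with
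$$\mathrm{Reg}_i(\mu)\le v_i\ \text{ for all }i,\qquad\langle p,v\rangle\le\varepsilon/2 .$$
When making at most $M$ calls, we give each run and each estimation failure probability $\delta/(2M)$. Assume that all of them succeed, and denote their results by $(\mu_j,v^{(j)})$.

Suppose some convex combination $\sum_j\alpha_jv^{(j)}$ has all coordinates at most $\varepsilon$. Linear programming finds one, and $\sum_j\alpha_j\mu_j$ is then an $\varepsilon$-CCE, because each $\mathrm{Reg}_i$ is convex.

Otherwise, the minimax theorem gives a probability vector $p^\star$ with $\langle p^\star,v^{(j)}\rangle>\varepsilon$ for all $j$. We choose the calls so that no such $p^\star$ exists.

**(a) Sequential calls.** Take $b=e^{1/n}$ and $M=\lceil3n\ln(6/\varepsilon)\rceil$. Starting with $P_0=P$, make call $j$ at the centroid of $P_{j-1}$ and set
$$P_j=\{p\in P_{j-1}:\langle p,v^{(j)}\rangle>\varepsilon/2\}.$$
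Stop early if the volume becomes zero.

Grünbaum's theorem [20] states that a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Each of our cuts removes the centroid. The final set therefore has relative volume at most $e^{-M/e}<(\varepsilon/6)^n$ in $P$.

If $p^\star$ existed, then with $\theta=\varepsilon/6$, every $p\in(1-\theta)p^\star+\theta P$ would satisfy
$$\langle p,v^{(j)}\rangle>(1-\theta)\varepsilon-2\theta\ge\varepsilon/2\quad\text{for all }j.$$
This subset of $P$ has relative volume $\theta^n$ and survives every cut, a contradiction.

There are at most $M(2I+1)$ rounds, with $I=O(n^2T\ln A)$. Since $b^{2n}=e^2$, the query bound follows from Theorem 3.1.

**(b) Parallel calls.** Take $b=A^{\gamma/(12n)}$. Make simultaneous calls at all points of $P$ whose coordinates are multiples of $\varepsilon/(4n)$. There are at most $(5n/\varepsilon)^n$ such points.

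If $p^\star$ existed, rounding it down would give a grid point $p$ with $\|p-p^\star\|_1\le\varepsilon/4$. The vector $v$ returned at $p$ would then satisfy $\langle p,v\rangle>\varepsilon-\varepsilon/2$, a contradiction.

There are $2I+1=O(n^2T/\gamma)$ rounds. The factor $K^3$ contributes $b^{6n}=A^{\gamma/2}$, which gives the query bound. $\square$

### B.7 Proof of Corollary 3.3

We use standard backward induction, starting with $\hat V_{i,H+1}=0$. At step $h$ and state $x$, consider the game in which $u_i(s)$ equals $1/H$ times the expectation of player $i$'s reward plus $\hat V_{i,h+1}$ at the next state. The generative model supplies feedback for this game satisfying Assumption 2.1.

For all states in parallel, use Theorem 3.2(a) to compute an $\varepsilon/(3H^2)$-CCE $\mu_h(x)$. In one further round, compute empirical means $\hat V_{i,h}(x)\in[0,H-h+1]$ within $\varepsilon/(3H)$ of $H\,\mathbb E_{\mu_h(x)}u_i$. Give each of these $2SH$ tasks failure probability $\delta/(2SH)$.

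By backward induction in the Bellman equations, player $i$'s value under the resulting policy at $(h,x)$ is at least
$$\hat V_{i,h}(x)-(H-h+1)\frac{\varepsilon}{3H},$$
while their best-response value is at most
$$\hat V_{i,h}(x)+(H-h+1)\frac{2\varepsilon}{3H}.$$
At $h=1$, the difference is at most $\varepsilon$. Summing the costs over the $H$ steps completes the proof. $\square$

## C Omitted proofs for the lower bound

### C.1 The hard games

Only the first $d$ players matter. The others have utility zero and affect no one, so we identify a profile with its first $d$ coordinates.

Independently for each $i\le d$, set $a^i_1=1$ and draw a uniformly random sequence of distinct actions $a^i_2,\dots,a^i_L$ from $\{2,\dots,A\}$. Call $(a^1_j,\dots,a^d_j)$ *level $j$*.

Define a path of distinct profiles $c_0,\dots,c_D$, where $D=d(L-1)$. It starts at level $1$. At step $l$, the player $i(l)\in[d]$ with $i(l)\equiv l\pmod d$ moves to their next action. Thus $c_{dj}$ is level $j+1$. The profiles before $c_{dj}$ use only levels at most $j+1$, and those from $c_{dj}$ onward use only levels at least $j+1$.

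For $0\le i\le d$, let $q_i(s)=L^{i-d}\,\mathbf 1[s^1=\dots=s^i=1]$. In particular, $q_0=L^{-d}$ and $q_d(s)=\mathbf 1[s=c_0]$. For $i\in[d]$, define
$$\pi_i(s)=\sum_{l:\,i(l)=i}\big(\mathbf 1[s=c_l]-\mathbf 1[s=c_{l-1}]\big),\qquad u_i=\frac{1+q_i+\pi_i}3\in[0,1].$$
The functions $q_i$ do not depend on the random levels.

**Lemma C.1.** *If $\varepsilon\le1/(6dL^d)$, every $\varepsilon$-CCE $\mu$ has $\mu(c_D)\ge L^{-d}/2$.*

*Proof.* Let $y^i$ be uniform on $\{a^i_1,\dots,a^i_L\}$. Averaging $q_i$ over $s^i\sim y^i$ gives $q_{i-1}$. Averaging $\pi_i$ gives zero, because when $i(l)=i$, the profiles $c_{l-1}$ and $c_l$ differ only in coordinate $i$, and their two actions have equal weight under $y^i$.

Both remaining sums telescope. For every profile $s$,
$$\begin{aligned}3\sum_{i=1}^d\big(u_i(y^i;s^{-i})-u_i(s)\big)&=q_0-q_d(s)-\big(\mathbf 1[s=c_D]-\mathbf 1[s=c_0]\big)\\&=L^{-d}-\mathbf 1[s=c_D].\end{aligned}\tag{6}$$
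Taking expectations under $\mu$ gives $L^{-d}-\mu(c_D)\le3d\varepsilon\le L^{-d}/2$. $\square$

### C.2 Proof of Theorem 4.1

It suffices to bound the success probability over the random game for each fixed seed of the algorithm.

Consider a *truncated run*. In round $j$, it answers queries as though every $\pi_i$ vanished at the profiles $c_l$ with $l\ge dj$. These answers depend only on the queries and on levels $1,\dots,j+1$. By induction, the queries in round $j$ depend only on levels $1,\dots,j$, and the output depends only on levels $1,\dots,R+1$.

Given levels $1,\dots,j$, each $c_l$ with $l\ge dj$ is uniform on a set of $(A-j)^d$ profiles. There are at most $dL$ such indices $l$, and $A\ge4dL$ implies $(A-L)^d\ge\frac34A^d$. Summing over all queries, the probability that some round $j$ of the truncated run queries some $c_l$ with $l\ge dj$ is at most
$$\frac{A^d}{6dL}\cdot\frac{dL}{\frac34A^d}=\frac29 .$$
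Outside this event, the truncated run and the real run coincide.

The profile $c_D$ is level $L=R+2$. The output $\mu$ of the truncated run therefore satisfies $\mathbb E\,\mu(c_D)\le(A-L)^{-d}$. Since $A-L\ge7L$ and $d\ge2$, Markov's inequality gives
$$\Pr\big[\mu(c_D)\ge L^{-d}/2\big]\le2\Big(\frac L{A-L}\Big)^d\le\frac2{49}.$$
By Lemma C.1, the real run succeeds with probability at most $\frac29+\frac2{49}<\frac13$. $\square$

### C.3 Proof of Corollary 4.2

For the upper bound, apply Theorem 3.2(b) with $k=\lfloor\beta\rfloor$, $\gamma=\beta-k$ and $\delta=1/3$. When $C(n,\beta)$ is large enough, the factors multiplying $A^{k+\gamma/2}$ are at most $A^{\gamma/2}$. The algorithm then makes at most $A^\beta$ queries.

For the lower bound, put $d=\lceil\beta\rceil$, $R=R^\star(n,A,\varepsilon,A^\beta)$ and $L=R+2$. Suppose that $L\le(6d\varepsilon)^{-1/d}$. Then $L\le1/\varepsilon$. For $C(n,\beta)$ large enough, we have $A\ge4dL$ and $A^\beta\le A^d/(6dL)$, which contradicts Theorem 4.1. Hence
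$$3R\ge L>(6d\varepsilon)^{-1/d}\ge\tfrac14\,\varepsilon^{-1/d},$$
where the last step uses $(6d)^{1/d}\le4$ for $d\ge2$. $\square$
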